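# Causal validity of treatment-timing interventions in the absence of unmeasured confounding

Claude

*Autonomous unpublished manuscript*

## Summary

A stochastic intervention on treatment timing is often a rule that computes a new treatment hazard from the existing one. The rule can be applied to the observed hazard or to the hazard of the data-generating process. We ask whether the two versions give the same risk of death when there is no unmeasured confounding. For the window intervention of Martinussen, Knudsen and Rytgaard they do not, even in the frailty model that those authors use to illustrate causal validity.

We show that the two versions always agree if and only if the rule moves each natural start time by a fixed Markov kernel. Apart from a degenerate case, every other rule can give the wrong sign for the effect. We also determine the rules that are free of Simpson's paradox. They include the window intervention but not proportional scaling of the hazard.

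For the window intervention we derive sharp bounds on the risk at the data-generating level. When the unmeasured variable orders the subjects by start time, the bounds are extremes of the observed-level estimands for subwindows. Without such an ordering, no window rule with bounded weights has a smaller identified set.

## 1 Introduction

Suppose that some fertility clinics tend to start treatment early and others late, and that the clinic has no other bearing on the outcome. The clinic is then not a confounder. Now require treatment to start within a given window. An analysis that ignores the clinic gives every couple the pooled timing pattern, restricted to the window. If each clinic keeps its own pattern, restricted to the window, the result is a different intervention.

Martinussen et al. (2026), henceforth MKR, provide the language for this problem. In the illness–death model they distinguish interventions on the observed intensities from interventions on the data-generating process (DGP). They link agreement of the two to the absence of unobserved common causes of treatment and death, and illustrate this with the strategy "never treat". They then introduce a window intervention whose hazard is computed from the hazard that it replaces. This raises a new question. When the same rule is applied at both levels, for which rules is absence of confounding enough, and how large can the discrepancy be for the window?

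Several lines of work are related. Røysland et al. (2025) give graphical conditions under which unobserved processes can be eliminated when a specified treatment intensity is imposed. The window intervention is a continuous-time analogue of the representative interventions of Young et al. (2019). For treatments with several versions, VanderWeele & Hernán (2013) point out that common causes of treatment and version matter, which is the mechanism in the clinic example. Other rules that depend on the observed treatment law are studied by Kennedy (2019) and Díaz & Hejazi (2020) and, for hazards, by Zhao et al. (2026).

Modified treatment policies (Haneuse & Rotnitzky, 2013; Young et al., 2014) act on each subject's natural treatment value and so do not refer to a filtration. This accounts for the easy direction of our first theorem. Levis et al. (2024) bound the effects of stochastic policies under unmeasured confounding, holding the target treatment distribution fixed. Colnet et al. (2023) study collapsibility of effect measures. In our problem there is no confounding and the effect measure is a plain risk. What changes with the filtration is the intervention itself.

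We classify the valid rules, and the rules free of Simpson's paradox, among all continuous rules. We then find the identified set for the window intervention. To our knowledge neither the classifications nor the bounds have been given before. Proofs are in the Appendix, where borrowed arguments are credited.

## 2 One rule applied at two levels

### 2.1 Preamble

Subjects start untreated in state 0 and may move to state 1 (treated) or state 2 (dead) during $[0,\tau]$. The transition hazards are $\alpha_{01}(t)$, $\alpha_{02}(t)$ and $\alpha_{12}(t|u)$, where $u$ is the start time. Cumulative hazards are denoted by $A_{jk}$, and the two death hazards are bounded. Independent censoring plays no role as long as the observed hazards are identified.

We code "no start before $\tau$" as $u=\tau$. Let $\mu$ be Lebesgue measure on $[0,\tau)$ plus a unit mass at $\tau$. A treatment hazard determines the $\mu$-density
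$$
g(u)=\alpha_{01}(u)e^{-A_{01}(u)}\quad(u<\tau),\qquad g(\tau)=e^{-A_{01}(\tau)}
$$
of the natural start time $U$, with law $G$. A subject starts treatment at $U$ if still alive. Let $\mathcal G$ be the set of probability densities that are bounded and bounded away from zero. Equivalently, the treatment hazard has these two properties.

The risk of death by $\tau$ when treatment is scheduled for time $u$ is
$$
m(u)=1-\exp\Big\{-A_{02}(u)-\int_u^\tau\alpha_{12}(s|u)\,ds\Big\}.
$$

### 2.2 Defining the two interventions

A *rule* is a map $\Phi$ from $\mathcal G$ to the probability measures on $[0,\tau]$. We assume only that $\Phi(g_k)\to\Phi(g)$ weakly whenever $g_k\to g$ in $L^1(\mu)$ within $\mathcal G$. The risk under the rule is $\psi(g)=\int m\,d\Phi(g)$. For $W=(u_-,u_+)\subset[0,\tau)$, the window rule of MKR is
$$
\Phi(g)(du)=\frac{I(u\in W)\,g(u)}{c(g)}\,du,\qquad c(g)=G(W). \tag{1}
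$$

Throughout, a DGP has intensities
$$
\lambda_{01}(t)=Y_0(t)\alpha_{01}(t|V),\quad \lambda_{02}(t)=Y_0(t)\alpha_{02}(t),\quad \lambda_{12}(t)=Y_1(t)\alpha_{12}(t|U), \tag{2}
$$
where $Y_0,Y_1$ are the at-risk indicators and $V$ is unmeasured. Thus $V$ affects treatment only.

Let $g_V$ be the density of $U$ given $V$, and put $g=E(g_V)$. We require $g_V$ and $g$ to lie in $\mathcal G$. The factor $e^{-A_{02}(t)}$ cancels from the law of $V$ among those in state 0, so
$$
\alpha^o_{01}(t)=\frac{E\{\alpha_{01}(t|V)e^{-A_{01}(t|V)}\}}{E\{e^{-A_{01}(t|V)}\}}.
$$
This is the hazard of $g$. The observed law therefore determines, and is determined by, $(g,\alpha_{02},\alpha_{12})$. Applying the rule at the observed level and at the DGP level gives
$$
\psi^o=\psi\{E(g_V)\},\qquad \psi^F=E\{\psi(g_V)\}.
$$
We call the rule *valid* if $\psi^o=\psi^F$ for every DGP (2). Even for an invalid rule, $\psi^o$ is the risk under some intervention, namely the one that imposes the single law $\Phi(g)$ on everybody. It need not be the risk when the rule acts on each subject's own hazard.

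A *frailty DGP* has $\alpha_{01}(t|V)=V\alpha_{01}(t)$, with $V>0$ and $E(V)<\infty$. Every frailty law is compatible with every observed law. If $\ell$ is its Laplace transform, take
$$
A_{01}(t)=\ell^{-1}\{G(t,\tau]\}\qquad(t<\tau). \tag{3}
$$

**Example.** Take the unconfounded version of the example in MKR, a frailty DGP with $V\sim\Gamma(1,1)$. Let $\alpha_{01}=1$, $\tau=3$ and $W=(0,2)$. Then $G[0,u]=u/(1+u)$ for $u<3$. The observed-level window rule therefore schedules treatment before time 1 with probability $3/4$. At the DGP level this probability is
$$
\int_0^\infty\frac{1-e^{-v}}{1-e^{-2v}}\,e^{-v}\,dv=\log 2.
$$
If $m$ equals $m_1$ on $(0,1]$ and $m_2$ on $(1,2)$, then $\psi^F-\psi^o=(3/4-\log2)(m_2-m_1)$. $\square$

## 3 Rules that are causally valid

### 3.1 Agreement of the two levels

We call $\Phi$ a *kernel rule* if there is a Markov kernel $Q$, not depending on $g$, such that
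$$
\Phi(g)=\int Q(u,\cdot)\,g(u)\,d\mu(u). \tag{4}
$$
A subject who would have started at $u$ starts instead at a time drawn from $Q(u,\cdot)$. Examples are the natural course, "never treat", "treat at $u^*$" and "delay by one month".

**Theorem 3.1.** *The following are equivalent.*

*(a) $\Phi$ is valid.*

*(b) $\psi^o=\psi^F$ for every frailty DGP.*

*(c) $\Phi$ is a kernel rule.*

*Let $\Phi_0$ be a kernel rule, with risk $\psi_0$ at both levels. If the signed measures $\Phi(g)-\Phi_0(g)$, $g\in\mathcal G$, are not all multiples of a single measure, then (a)–(c) are also equivalent to the following.*

*(d) There is no DGP with binary $V$ for which $(\psi^o-\psi_0)(\psi^F-\psi_0)<0$.*

The equivalence of (a) and (c) is elementary. The point is that the weaker demands (b) and (d) lead to the same class. In particular, a rule that never reverses the direction of the effect must also get its size right.

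For many rules a single frailty law is already decisive. Say that $\Phi$ *has limits at fixed times* if, for $\mu$-almost every $u$, there is a law $Q(u,\cdot)$ such that $\Phi(g_k)\to Q(u,\cdot)$ weakly whenever $g_k\in\mathcal G$ and $G_k\to\delta_u$ weakly. This holds for multiplication of the hazard by a positive constant, and for tilting of $g$ by a positive continuous function.

**Theorem 3.2.** *Fix one nondegenerate frailty law, for example $\Gamma(1,1)$. Suppose that $\Phi$ has limits at fixed times and that $\psi^o=\psi^F$ for all frailty DGPs with this law. Then $\Phi$ is a kernel rule.*

The window rule has no limits at times outside the closure of $W$. Its behaviour under frailty is described directly in Theorem 4.2.

### 3.2 Freedom from Simpson's paradox

A weaker requirement is that the observed-level risk lie within the range of the risks in the strata of $V$. We call $\Phi$ *collapsible* if every DGP (2) satisfies
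$$
\inf_v\psi(g_v)\le\psi^o\le\sup_v\psi(g_v).
$$

**Theorem 3.3.** *Suppose that the values of $\Phi$ do not all lie on one line. Then $\Phi$ is collapsible if and only if*
$$
\Phi(g)=\frac{\int w(u)Q(u,\cdot)g(u)\,d\mu(u)}{c(g)},\qquad c(g)=\int wg\,d\mu, \tag{5}
$$
*for a Markov kernel $Q$ and a function $0\le w\le1$ with $\int w\,d\mu>0$. In that case*
$$
\psi^o-\psi^F=\frac{\operatorname{cov}\{c(g_V),\psi(g_V)\}}{c(g)}. \tag{6}
$$

Rule (5) draws natural start times until one is accepted, with acceptance probability $w(u)$, and then moves it by $Q$. The window rule is the case $w=I_W$ and $Q(u,\cdot)=\delta_u$. It is therefore collapsible, although it is not valid. Rules that act linearly on the hazard can be classified explicitly.

**Corollary 3.1.** *Let $\Phi$ replace $\alpha_{01}(t)$ by $h(t)+\kappa(t)\alpha_{01}(t)$, with $h$ and $\kappa$ bounded and nonnegative. Then $\Phi$ is collapsible if and only if $\kappa$ is almost everywhere the indicator of an interval. It is valid if and only if this interval can be taken as $[0,t_0)$ for some $t_0\ge0$.*

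Doubling the treatment hazard can thus give a pooled risk outside the range of the stratum-specific risks, with no confounding present.

## 4 Treat within a window

We now fix the observed law and ask what it says about $\psi^F$ for rule (1). Only boundedness and measurability of $m$ are needed, unless stated otherwise, so the results also apply to the risk at any time before $\tau$. Put
$$
p_-=G[0,u_-],\qquad c=G(W),\qquad p_+=G[u_+,\tau],
$$
and let
$$
\psi^o(r,s)=\frac{\int_r^s m(u)g(u)\,du}{\int_r^s g(u)\,du}
$$
be the estimand of MKR for the window $(r,s)$. Thus $\psi^o=\psi^o(u_-,u_+)$.

We call a DGP *ordered* if $V$ is real and $g_{v'}(u)/g_v(u)$ is nonincreasing in $u$ whenever $v<v'$. Every frailty DGP is ordered. Indeed, the ratio is $(v'/v)e^{-(v'-v)A_{01}(u)}$ for $u<\tau$, and $e^{-(v'-v)A_{01}(\tau)}$ at $\tau$.

A bound is *sharp* for a class of DGPs if every value strictly between it and $\psi^o$ equals $\psi^F$ for some DGP in the class with the given observed law.

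**Theorem 4.1.** *(i) Over all DGPs (2), the sharp bounds are*
$$
c\psi^o+(1-c)\operatorname*{ess\,inf}_W m\ \le\ \psi^F\ \le\ c\psi^o+(1-c)\operatorname*{ess\,sup}_W m. \tag{7}
$$
*(ii) Over ordered DGPs, the sharp bounds are*
$$
\begin{aligned}
\psi^F&\ge c\psi^o+p_-\inf_{r\in W}\psi^o(u_-,r)+p_+\inf_{s\in W}\psi^o(s,u_+),\\
\psi^F&\le c\psi^o+p_-\sup_{r\in W}\psi^o(u_-,r)+p_+\sup_{s\in W}\psi^o(s,u_+).
\end{aligned} \tag{8}
$$

In (8), those who would have started too early are moved into initial segments of the window. Those who would have started too late are moved into final segments.

The frailty model is much smaller than the ordered model. Nevertheless, it gives no further information in the cases of most interest.

**Theorem 4.2.** *Over frailty DGPs, both bounds in (8) remain sharp if $u_-=0$, whatever $m$ is, or if $m$ is monotone on $W$. The upper bound also remains sharp if $m$ is first nonincreasing and then nondecreasing on $W$.*

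*Moreover, in a frailty DGP the two start-time laws $\Phi(g)$ and $E\{\Phi(g_V)\}$ agree if and only if $c(g_V)$ is almost surely constant. This requires $V$ to take at most two values, and only one if $u_-=0$.*

Suppose that delay is harmful, so that $m$ is nondecreasing on $W$. With one-sided limits at the endpoints, (8) becomes
$$
-p_-\{\psi^o-m(u_-)\}\ \le\ \psi^F-\psi^o\ \le\ p_+\{m(u_+)-\psi^o\}. \tag{9}
$$
For the strategy "treat from start", used in both applications of MKR, we have $p_-=0$. The observed-level risk is then the smallest risk compatible with any frailty law.

For a narrow window $(u^*-b,u^*+b)$, suppose that $g$ and $m'$ are continuous near $u^*$ and $m'(u^*)>0$. The interval (9) has length $m'(u^*)b+o(b)$, while (7) has length $2m'(u^*)b+o(b)$. Ordering halves the ambiguity, but it remains of first order in $b$.

An attraction of rule (1) is that its weights $d\Phi(g)/dG$ never exceed $1/c(g)$, however small $g$ is in parts of the window. One might hope to keep such a property and reduce the ambiguity by choosing another rule. Over the class (2) this is impossible.

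**Theorem 4.3.** *Let $\Phi$ be any rule such that $\Phi(g)(W)=1$ and $\Phi(g)\le H\{G(W)\}\,G$ for all $g\in\mathcal G$, where $H$ is finite and nonincreasing on $(0,1)$. For every observed law, the infimum of its DGP-level risk is at most the lower bound in (7), and the supremum is at least the upper bound in (7). Here the bounds are those computed for rule (1).*

No such rule is valid, and the rule of MKR has the smallest range of DGP-level risks among them, at every observed law.

## 5 Setting with baseline covariates

With covariates $L$, all hazards and the law of $V$ are taken conditional on $L$, and the rule is applied to $g(\cdot|L)$. The bounds hold given $L$, and their averages bound the marginal risk. The approximating DGPs in the Appendix can be indexed by finitely many rational parameters and hence chosen measurably in $L$. Averages of sharp bounds therefore cannot be improved.

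The results also concern measured variables. Let $Z$ be a recorded covariate that affects only the treatment hazard. Both $L$ and $(L,Z)$ control confounding, but they give the estimands $\psi^o$ and $\psi^F$, respectively, with $V=Z$. By Theorem 3.1, kernel rules are the only rules whose estimand never depends on whether such a variable is included. For the window rule, Theorem 4.1 gives the exact range over which including one can move the estimand.

**Remark.** The same discrepancy appears in the one-step estimator. Suppose that the death and censoring hazards are correctly specified, and that $g(\cdot|L)$ is replaced by $g_n(\cdot|L)$. Write $c(L),\psi(L)$ and $c_n(L),\psi_n(L)$ for the corresponding window probabilities and risks.

Given $L$, the observed law is affine in $g$. The conditional mean of the influence-function correction is therefore the derivative of $\psi$ at $g_n$ in the direction $g-g_n$, which is $c(L)\{\psi(L)-\psi_n(L)\}/c_n(L)$. The remainder is
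$$
E\Big[\Big\{1-\frac{c(L)}{c_n(L)}\Big\}\{\psi_n(L)-\psi(L)\}\Big].
$$
This term is quadratic in the error of the treatment hazard alone. It should be added to the products listed in Theorem 4.2 of MKR, all of which vanish in this situation. If the covariates are $(L,Z)$ and the working model is the true hazard given $L$ only, the remainder equals $\psi^o-\psi^F$ by (6).

## 6 Numerical illustration

Return to the Example, with $\alpha_{02}$ constant and a never-treat risk of 0.41. Choose $\alpha_{12}$ so that $m_1=0.3$ and $m_2=0.7$. This is possible because the untreated risk by time 2 is below 0.3. Table 1 follows from the formulas above. The window strategy is better than "never treat" at the observed level and worse at the DGP level.

| Quantity | Risk |
|---|---|
| Never treat | 0.410 |
| Window, observed level | 0.400 |
| Window, DGP level, $\Gamma(1,1)$ frailty | 0.423 |
| Sharp bounds, frailty or ordered DGPs | 0.400 to 0.500 |
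| Sharp bounds, all DGPs (2) | 0.367 to 0.500 |

*Table 1. Risks and bounds in the Example.*

The discrepancy is small when timing within the window matters little. In the first simulation design of MKR, at $L_1=0$, the risk at time 2 varies between 0.517 and 0.524 over the window $(0.5,1.1)$, and $c=0.175$. The interval (7) then has length about 0.006.

## 7 Concluding remarks

For an intervention computed from the treatment hazard, agreement of the observed and DGP levels is a condition on the rule as well as on the causal structure. An analyst who wants a treatment window can keep rule (1) and accompany it with (7) or (8). Alternatively, one can retain natural starts inside the window and move all others according to a law specified in advance. This is a kernel rule and hence valid, but by Theorem 4.3 its weights cannot be bounded in terms of $c$ alone.

Two questions are not settled here. For a window with $u_->0$ and a general nonmonotone $m$, the bounds (8) hold for frailty DGPs, but we have not determined the sharp bounds for that smaller class. We have also not developed inference for the bounds, which can involve values of $m$ at single points.

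## References

Billot, A., Gilboa, I., Samet, D. & Schmeidler, D. (2005). Probabilities as similarity-weighted frequencies. *Econometrica* **73**, 1125–36.

Colnet, B., Josse, J., Varoquaux, G. & Scornet, E. (2023). Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize? arXiv:2303.16008.

Díaz, I. & Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *J. R. Statist. Soc. B* **82**, 661–83.

Haneuse, S. & Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Statist. Med.* **32**, 5260–77.

Karlin, S. & Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* **27**, 272–99.

Kelisky, R. P. & Rivlin, T. J. (1967). Iterates of Bernstein polynomials. *Pacific J. Math.* **21**, 511–20.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *J. Am. Statist. Assoc.* **114**, 645–56.

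Levis, A. W., Kennedy, E. H., McClean, A., Balakrishnan, S. & Wasserman, L. (2024). Stochastic interventions, sensitivity analysis, and optimal transport. arXiv:2411.14285.

Martinussen, T., Knudsen, M. B. & Rytgaard, H. (2026). Debiased inference for stochastic treatment interventions with survival outcomes. arXiv:2605.31130.

Páles, Z. (2012). Characterization of segment and convexity preserving maps. arXiv:1212.1268.

Røysland, K., Ryalen, P. C., Nygård, M. & Didelez, V. (2025). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. *J. R. Statist. Soc. B* **87**, 74–97.

VanderWeele, T. J. & Hernán, M. A. (2013). Causal inference under multiple versions of treatment. *J. Causal Inference* **1**, 1–20.

Young, J. G., Hernán, M. A. & Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiol. Methods* **3**, 1–19.

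Young, J. G., Logan, R. W., Robins, J. M. & Hernán, M. A. (2019). Inverse probability weighted estimation of risk under representative interventions in observational studies. *J. Am. Statist. Assoc.* **114**, 938–47.

Zhao, Z., Ying, A. & Xu, R. (2026). Efficient inference for incremental causal effects of time to treatment. arXiv:2605.29348.

## Appendix

Let $\mathcal C=\{sg:s>0,\ g\in\mathcal G\}$. Extend every rule to $\mathcal C$ by $\Phi(sg)=\Phi(g)$, and write $\Phi x$ for $\Phi(x)$. For $x,y\in\mathcal C$, the normalized version of $x+y$ is the observed density of a DGP with binary $V$ whose stratum densities are proportional to $x$ and $y$.

Let $\mathcal M$ be the space of bounded measurable functions that vanish on a neighbourhood of $\tau$. A signed measure of total mass zero that annihilates $\mathcal M$ is zero. We need two lemmas.

**Lemma A.1.** *For each $f\in\mathcal M$ there are bounded death hazards and an $\epsilon>0$ such that $m=1-e^{-\tau}+\epsilon f$.*

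*Proof.* Take $\alpha_{02}=1$ and
$$
\alpha_{12}(s|u)=1-\frac{\log\{1-\epsilon e^\tau f(u)\}}{\tau-u}.
$$
The latter is positive and bounded for small $\epsilon$. $\square$

Hence $\psi^o=\psi^F$ for all death hazards if and only if $\Phi\{E(g_V)\}=E\{\Phi(g_V)\}$.

**Lemma A.2.** *Let $N$ be an additive, positively homogeneous map from $\mathcal C$ to the finite positive measures on $[0,\tau]$, with $N(x)[0,\tau]\le\|x\|_1$. Then*
$$
N(x)=\int w(u)Q(u,\cdot)x(u)\,d\mu(u)
$$
*for some $0\le w\le1$ and a Markov kernel $Q$. If the mass of $N(x)$ always equals $\|x\|_1$, then $w=1$.*

*Proof.* Extend $N$ linearly to $\mathcal C-\mathcal C=L^\infty(\mu)$. For $x\ge0$, apply $N$ to $x+\epsilon$ and let $\epsilon\downarrow0$. This shows that $N(x)\ge0$ and that the mass bound persists.

For rational $s$, the functional $x\mapsto N(x)(-\infty,s]$ is positive and bounded in the $L^1$ norm. It therefore equals $\int xF_s\,d\mu$ for some $0\le F_s\le1$. Outside one null set, $F_s(u)$ is nondecreasing in $s$, vanishes for $s<0$, and has a constant value $w(u)$ for $s>\tau$.

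Where $w(u)>0$, let $Q(u,\cdot)$ have distribution function $s\mapsto\inf_{s'>s}F_{s'}(u)/w(u)$. Elsewhere let it be $\delta_u$. The representation follows by dominated convergence, and the last claim by comparing total masses. $\square$

### Proof of Theorem 3.1

A kernel rule is linear in $g$, so (c) implies (a). Clearly (a) implies (b) and (d).

*(b) implies (c).* Take $A_{01}(t)=e^{Mt}-1$. Put $v(z)=e^{-Mz}$ for $z<\tau$ and $v(\tau)=e^{-2M\tau}$. Let $k_{M,z}$ be the density with cumulative hazard $v(z)A_{01}$. For $g\in\mathcal G$, the frailty $v(Z)$ with $Z\sim G$ gives the observed density $T_Mg=\int k_{M,z}\,dG(z)\in\mathcal G$. By (b) and Lemma A.1,
$$
\Phi(T_Mg)=\int\Phi(k_{M,z})\,dG(z). \tag{10}
$$

Let $\varphi(x)=\exp(x-e^x)$, a probability density on the line. Direct calculation gives
$$
T_Mg(u)\ge\int_0^\tau M\varphi\{M(u-z)\}g(z)\,dz\quad(u<\tau),\qquad T_Mg(\tau)\ge g(\tau)\exp(-e^{-M\tau}).
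$$
The right-hand sides converge to $g$ in $L^1(\mu)$ as $M\to\infty$. Since $T_Mg$ and $g$ are probability densities, $T_Mg\to g$ in $L^1(\mu)$.

The right-hand side of (10) is affine in $g$, so its limit $\Phi(g)$ is affine. Lemma A.2, applied to $N(x)=\|x\|_1\Phi x$, gives (c).

*(d) implies (c).* Put $Dx=\|x\|_1(\Phi x-\Phi_0x)$. This map is positively homogeneous and weakly continuous. Two nonzero linear functionals on $\mathcal M$ take opposite signs somewhere unless they are positive multiples of each other. By (d) and Lemma A.1, $D(x+y)$ and $Dx+Dy$ are therefore positive multiples of each other unless one of them is zero. We show that they are always equal.

1. *$Dx$ and $Dy$ are linearly independent.* Write $D(x+y)=k(Dx+Dy)$ with $k\ge0$. For small $s>0$, the measure $D\{x+s(x+y)\}$ is nonzero by continuity. It is then a positive multiple of both $(1+s)Dx+sDy$ and $(1+sk)Dx+skDy$. Hence $k=1$.

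2. *$Dx$ and $Dy$ are nonzero and dependent.* By hypothesis there is a $z$ with $Dz$ outside their span. Case 1, applied twice, gives $D(x+sz+y)=Dx+sDz+Dy$. Let $s\downarrow0$.

3. *$Dx\ne0$ and $Dy=0$.* Write $D(x+y)=kDx$, and choose $z$ with $Dz$ independent of $Dx$. For small $s$, the measure $D(z+sx+sy)$ is a positive multiple of both $Dz+sDx$ and $Dz+skDx$. Hence $k=1$.

4. *$Dx=Dy=0$.* Choose $z$ with $Dz\ne0$. Case 3, applied twice, gives $D(sz+x+y)=sDz$. Let $s\downarrow0$.

Thus $D$ is additive, and so is $\|x\|_1\Phi x=Dx+\|x\|_1\Phi_0x$. Lemma A.2 gives (c). $\square$

### Proof of Theorem 3.2

We apply the frailty decomposition repeatedly. The idea parallels the convergence of iterated Bernstein operators to linear interpolation (Kelisky & Rivlin, 1967).

Let $V_1,V_2,\ldots$ be independent with the given law, whose Laplace transform is $\ell$. Fix $g\in\mathcal G$. For $t<\tau$ put $S^{(0)}(t)=G(t,\tau]$ and
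$$
S^{(k+1)}(t)=\exp[-V_{k+1}\ell^{-1}\{S^{(k)}(t)\}].
$$
Since $-\ell'$ is bounded and bounded away from zero on compact sets, each $S^{(k)}$ is the survival function of some $g_k\in\mathcal G$. Given $g_k$, the density $g_{k+1}$ is the stratum density of a frailty DGP with observed density $g_k$. The hypothesis and Lemma A.1 give
$$
\Phi(g)=E\{\Phi(g_k)\}\quad\text{for all }k. \tag{11}
$$

For each $t$, the sequence $S^{(k)}(t)$ is a bounded martingale and so converges almost surely. Its increments have conditional variance $\sigma^2\{S^{(k)}(t)\}$, where
$$
\sigma^2(s)=\operatorname{var}[\exp\{-V\ell^{-1}(s)\}]
$$
is continuous and positive on $(0,1)$. The expected conditional variances sum to at most one. The limit is therefore 0 or 1, and it is 1 with probability $S^{(0)}(t)$.

The limits at rational $t$ are nonincreasing in $t$. Hence, almost surely, $G_k\to\delta_{U_\infty}$ weakly for a random time $U_\infty\sim G$. Bounded convergence in (11) gives $\Phi(g)=E\{Q(U_\infty,\cdot)\}$, which is (4). Finally, $Q$ can be taken measurable, because $Q(z,\cdot)=\lim_M\Phi(k_{M,z})$ for almost every $z$. $\square$

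### Proof of Theorem 3.3

Under (5), $\psi^o=E\{c(g_V)\psi(g_V)\}/E\{c(g_V)\}$. This gives collapsibility and (6).

For the converse, Steps 2 and 3 adapt the argument of Billot et al. (2005); see also Páles (2012). Those authors assume that mixtures are mapped strictly between the endpoints. We derive this property in Step 1. Three probability measures are linearly independent exactly when they do not lie on a line.

*Step 1: segments.* By collapsibility and Lemma A.1, for every $f\in\mathcal M$ the integral of $f$ under $\Phi(x+y)$ lies between its integrals under $\Phi x$ and $\Phi y$. In particular, every $f$ annihilated by $\Phi y-\Phi x$ is annihilated by $\Phi(x+y)-\Phi x$. The second measure is thus a multiple of the first, and $\Phi(x+y)$ lies in the closed segment $[\Phi x,\Phi y]$.

Suppose that $\Phi(x+y)=\Phi x\ne\Phi y$. Choose $z$ such that $\Phi x,\Phi y,\Phi z$ are independent. The set $\{s\ge0:\Phi(z+sy)=\Phi z\}$ is closed, and it is bounded because $\Phi(z+sy)\to\Phi y$ as $s\to\infty$. Replace $z$ by $z+s_0y$, where $s_0$ is its maximum. For every $s>0$, the measure $\Phi(z+sy)$ now has a positive coefficient on $\Phi y$.

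The measure $\Phi(z+sx+sy)$ lies in $[\Phi z,\Phi(x+y)]=[\Phi z,\Phi x]$, so it has coefficient zero on $\Phi y$. It also lies in $[\Phi(z+sy),\Phi x]$, and must therefore equal $\Phi x$. Letting $s\downarrow0$ gives $\Phi z=\Phi x$, a contradiction.

Thus, whenever $\Phi x\ne\Phi y$, there is a unique $r(x,y)\in(0,\infty)$ with
$$
\Phi(x+y)\propto\Phi x+r(x,y)\Phi y,\qquad r(y,x)=1/r(x,y).
$$

*Step 2: weights.* If $\Phi x,\Phi y,\Phi z$ are independent, the ratios of their coefficients in $\Phi(x+y+z)$ are given by $r$. Therefore
$$
r(x,z)=r(x,y)r(y,z). \tag{12}
$$
If the three images are distinct but collinear, choose $e$ with image off their line. Then $r(x,y)=r(x,e)r(e,y)$, and likewise for the other two pairs. This again gives (12).

Fix $e_1,e_2,e_3$ with distinct images. Put $c(e_1)=1$ and $c(e_i)=r(e_1,e_i)$ for $i=2,3$. Define $c(x)=c(e_i)r(e_i,x)$, using any $i$ with $\Phi e_i\ne\Phi x$. By (12), the choice of $i$ does not matter.

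For any $x,y$, some $\Phi e_i$ differs from both $\Phi x$ and $\Phi y$. Hence $r(x,y)=c(y)/c(x)$ whenever $\Phi x\ne\Phi y$. With $Nx=c(x)\Phi x$, we obtain $N(x+y)\propto Nx+Ny$ for all $x,y$.

*Step 3: additivity.* Let $\Phi x\ne\Phi y$, write $N(x+y)=k(Nx+Ny)$, and choose $z$ with image off their line. The measure $N(x+y+z)$ is proportional to $k(Nx+Ny)+Nz$, and also to $Nx+k'(Ny+Nz)$ for some $k'>0$. The coefficients of $Ny$ and $Nz$ must agree, so $k=1$.

If $\Phi x=\Phi y$, choose $z$ with a different image. By Step 1, $\Phi(y+z)\ne\Phi x$. The case just proved gives
$$
N(x+y)+Nz=N(x+y+z)=Nx+N(y+z)=Nx+Ny+Nz.
$$
So $N$ and its total mass $c$ are additive. The function $s\mapsto c(sx)$ is additive and positive, hence linear. Thus $N$ is positively homogeneous.

*Step 4: boundedness.* Suppose that $c(f_k)\to\infty$ for some $f_k\in\mathcal G$. For any $g\in\mathcal G$, the sequence $x_k=g+c(f_k)^{-1/2}f_k$ tends to $g$ in $L^1(\mu)$, and
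$$
\Phi x_k=\frac{c(g)\Phi g+c(f_k)^{1/2}\Phi f_k}{c(g)+c(f_k)^{1/2}}.
$$
By continuity, $\Phi f_k\to\Phi g$ weakly for every $g$. This makes $\Phi$ constant, which is excluded. Hence $c$ is bounded on $\mathcal G$. Rescale $N$ and apply Lemma A.2. $\square$

### Proof of Corollary 3.1

If $\kappa=0$ almost everywhere, the rule is constant and hence valid. Assume otherwise.

Suppose that $\kappa=I_{(t_1,t_2)}$. The rule conditions on $U>t_1$, replaces $U\ge t_2$ by $\tau$, and takes the minimum with an independent time of hazard $h$. This has the form (5), and the form (4) if $t_1=0$.

Conversely, the survival functions $e^{-t}(1+pt)$, for small $|p|$, form a segment in $\mathcal G$. Put $R(t)=\int_0^t\kappa(s)\,ds$. The survival functions after the intervention satisfy
$$
\frac{\tilde S_p(t)}{\tilde S_0(t)}=\exp\Big\{\int_0^t\frac{p\kappa(s)}{1+ps}\,ds\Big\}=1+pR(t)+p^2\Big\{\frac{R(t)^2}{2}-\int_0^t s\kappa(s)\,ds\Big\}+O(p^3).
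$$
A collapsible rule maps segments into lines, by the first paragraph of Step 1. The coefficient of $p^2$ must therefore equal $\beta R(t)$ for a constant $\beta$. For a valid rule, $\beta=0$.

Differentiation gives $\kappa(t)\{R(t)-t-\beta\}=0$ almost everywhere. Thus $\kappa=0$ almost everywhere off $J=\{t:R(t)-t=\beta\}$. On $J$ we have $\kappa=1$ almost everywhere, because a Lipschitz function has derivative zero almost everywhere on a level set. Hence $R(t)-t$ is nonincreasing, and $J$ is an interval. If $\beta=0$, it contains 0. $\square$

### Proof of Theorem 4.1

*The bounds.* Let $p_-(v)$, $c(v)$ and $p_+(v)$ be the probabilities of a natural start before, in and after $W$, given $V=v$. On $W$, the DGP-level start time has density
$$
E\Big\{\frac{g_V(u)}{c(V)}\Big\}=g(u)\{1+\rho_-(u)+\rho_+(u)\},\qquad \rho_\pm(u)=E\Big\{\frac{p_\pm(V)}{c(V)}\,\Big|\,U=u\Big\}.
$$
Since $\int_W\rho_\pm\,dG=p_\pm$, the identity
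$$
\psi^F=c\psi^o+\int_Wm\rho_-\,dG+\int_Wm\rho_+\,dG \tag{13}
$$
gives (7).

In an ordered DGP, $p_-(v)/c(v)$ is nondecreasing and $p_+(v)/c(v)$ is nonincreasing. For $u<u'$, the ratio $g_v(u')/g_v(u)$ is nonincreasing in $v$. A monotone likelihood ratio implies stochastic ordering (Karlin & Rubin, 1956), so the law of $V$ given $U=u$ decreases stochastically in $u$. Thus $\rho_-$ is nonincreasing and $\rho_+$ is nondecreasing.

Up to endpoints, the level sets $\{\rho_->a\}$ in $W$ are intervals $(u_-,r)$. Integrating over $a$ shows that the first integral in (13) is $p_-$ times an average of the values $\psi^o(u_-,r)$. Likewise, the second is $p_+$ times an average of the values $\psi^o(s,u_+)$. The cases $r=u_+$ and $s=u_-$ are covered by continuity. This gives (8).

*Sharpness.* We construct DGPs by drawing $U\sim G$ and then $V$ given $U$. This preserves the observed law.

For (ii), fix $r,s\in W$ and $0<\epsilon\le1$. Given $U=u$, let $V$ equal $3,2,1$ with probabilities proportional to $a(u),1,a'(u)$, where

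- $a$ equals $\epsilon^{-1},\epsilon,\epsilon^2$ on $[0,u_-]$, $(u_-,r)$, $[r,\tau]$, respectively;
- $a'$ equals $\epsilon^2,\epsilon,\epsilon^{-1}$ on $[0,s]$, $(s,u_+)$, $[u_+,\tau]$, respectively.

The stratum densities lie in $\mathcal G$. The DGP is ordered because $g_3/g_2\propto a$ and $g_2/g_1\propto1/a'$ are nonincreasing.

As $\epsilon\downarrow0$, the probabilities of $V=3,2,1$ tend to $p_-,c,p_+$. The corresponding window laws tend in total variation to $G$ conditioned on $(u_-,r)$, $W$ and $(s,u_+)$. Hence
$$
\psi^F\to c\psi^o+p_-\psi^o(u_-,r)+p_+\psi^o(s,u_+). \tag{14}
$$
The risk $\psi^F$ is continuous in $\epsilon$ and equals $\psi^o$ at $\epsilon=1$. As $r$ and $s$ are arbitrary, sharpness follows.

For (i), take $B\subset W$ of positive measure. Let $V$ be binary, with conditional odds $\epsilon^{-1}$ off $W$, $\epsilon$ on $B$ and $\epsilon^2$ on $W\setminus B$. As $\epsilon$ decreases from 1 to 0, the risk $\psi^F$ moves continuously from $\psi^o$ towards
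$$
c\psi^o+(1-c)\int_Bm\,dG\big/G(B).
$$
Choose $B=W\cap\{m>q\}$ with $q$ just below the essential supremum, or $B=W\cap\{m<q\}$ with $q$ just above the essential infimum. $\square$

### Proof of Theorem 4.2

Fix $u_-<r<s<u_+$. Put $I_1=[0,r)$, $I_2=[r,s)$, $I_3=[s,\tau]$ and $\pi_j=G(I_j)$. For $M\ge1$, let $V=M^{-j}$ with probability $\pi_j$, and define $A_{01}$ by (3). Write $g_j$ and $G_j$ for the density and law in stratum $j$. With $t_1=r$ and $t_2=s$,
$$
\sum_j\pi_j\exp\{-M^{-j}A_{01}(t_i)\}=\sum_{j>i}\pi_j\qquad(i=1,2).
$$

Let $M\to\infty$. If $M^{-i}A_{01}(t_i)$ were bounded along a subsequence, the terms with $j>i$ would tend to $\pi_j$, while the term $j=i$ would stay away from zero. If $M^{-i-1}A_{01}(t_i)$ stayed away from zero along a subsequence, the terms with $j\le i$ would tend to zero, while the term $j=i+1$ would stay away from $\pi_{i+1}$. Both possibilities contradict the display. Therefore $G_j(I_j)\to1$ for each $j$.

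Since $\pi_jg_j\le g$, we have
$$
\|\pi_jg_j-gI_{I_j}\|_1=2\pi_j\{1-G_j(I_j)\}\to0.
$$
Each $I_j$ meets $W$ in a set of positive measure, so the window laws also converge in total variation. Summing over the strata gives the limit (14), now for $r<s$. The risk is continuous in $M$ and equals $\psi^o$ at $M=1$, so all intermediate values occur.

If $u_-=0$, then $p_-=0$ and the constraint $r<s$ is immaterial. Both bounds are therefore sharp.

Next let $m$ be nonincreasing and then nondecreasing. Put $k=\max\{m(u_-),\psi^o\}$, where $m(u_-)$ is the right limit. The function $r\mapsto\int_{u_-}^r(m-k)g\,du$ starts at zero, is first nonincreasing and then nondecreasing, and ends at $c(\psi^o-k)\le0$. It is therefore nonpositive. So $\sup_r\psi^o(u_-,r)=k$, and this value is approached as $r$ tends to an endpoint of $W$. The same holds for the supremum over $s$.

The only pair of endpoints that cannot be approached with $r<s$ is $r\to u_+$, $s\to u_-$. For that pair the bound equals $\psi^o$, which is attained without frailty. The upper bound is thus sharp. If $m$ is monotone, the argument applies to both $m$ and $-m$.

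For the last assertion, put $a_\pm=A_{01}(u_\pm)$, so that $c(v)=e^{-va_-}-e^{-va_+}$. The two start-time laws agree exactly when
$$
E\big[V\{c(V)^{-1}-c^{-1}\}e^{-Va}\big]=0\qquad(a_-<a<a_+).
$$
The left-hand side is finite and analytic for $a>a_-$. By uniqueness of Laplace transforms, it vanishes on this interval if and only if $c(V)=c$ almost surely. The function $c(v)$ is strictly increasing if $a_-=0$. Otherwise it strictly increases and then strictly decreases, and so takes each value at most twice. $\square$

### Proof of Theorem 4.3

Fix $\epsilon>0$. Partition $W$, up to a null set, into finitely many sets $B_j$ of positive measure. Choose them so that $m$ varies by at most $\epsilon$ on each, and $m\ge\operatorname{ess\,sup}_Wm-\epsilon$ on $B_1$. Put $B_1'=B_1\cup W^c$ and $B_j'=B_j$ for $j>1$. For $0<\eta<1$, let $P(V=j)=G(B_j')$ and
$$
g_j=(1-\eta)\frac{gI_{B_j'}}{G(B_j')}+\eta g.
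$$
These densities lie in $\mathcal G$ and average to $g$.

As $\eta\downarrow0$, each $G_j(W)$ stays away from zero, while $G_j(W\setminus B_j)\le\eta$. The assumptions on $\Phi$ give $\Phi(g_j)(B_j)\to1$. Hence
$$
\liminf_{\eta\downarrow0}\psi^F\ \ge\ \sum_jG(B_j')\inf_{B_j}m\ \ge\ \int_Wm\,dG+(1-c)\operatorname*{ess\,sup}_Wm-\epsilon.
$$
As $\epsilon$ is arbitrary, the supremum of $\psi^F$ is at least the upper bound in (7). The argument for the infimum is symmetric. $\square$
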